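\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{assu}{Assumption}

\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ho}{\mathcal{H}_0}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{Sharp False Discovery Rate Bounds for\\ Selective SeqStep+ with Dependent $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential CRT of Li and Cand\`es passes dependent $p$-values through Selective SeqStep+. Its theory consists of two incomparable bounds on the false discovery rate (FDR), for almost independent and for exchangeable $p$-values, and a logarithmic bound for arbitrary dependence whose sharpness was left open. We prove a finite-sample inequality that has the first two bounds as extreme cases and is asymptotically sharp everywhere in between. It improves the first when the nulls are close to exchangeable, and it frees the second from exact exchangeability. We also show that stationarity alone gives a dimension-free bound, and we find its best value. Finally, we settle the open question: the logarithm is necessary, the known constant is not optimal, and we determine the optimal one.
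\end{abstract}

\section{Introduction}

A recent paper of Zhang \cite{zhang} asks:
\begin{quote}
What can happen when the mirror or knockoff+ threshold is applied to dependent scores or $p$-values that do not have the conditional sign-flip property?
\end{quote}
The question is central to the sequential CRT of Li and Cand\`es \cite{lc}. That method applies a threshold of this kind to $p$-values that are individually valid but are all computed from one dataset. We determine the worst that can happen under several kinds of dependence.

Let $Y$ be a response and $X_1,\dots,X_p$ be covariates, observed as data $(\bX,\bY)$. Variable $j$ is null if $X_j$ and $Y$ are independent given the remaining covariates $X_{-j}$. Write $\Ho$ for the set of nulls and assume $m=|\Ho|\ge1$. The false discovery proportion and the false discovery rate \cite{bh} of a selected set $\hat{\mathcal S}$ are
\[
\FDP=\frac{|\hat{\mathcal S}\cap\Ho|}{|\hat{\mathcal S}|\vee1},\qquad \FDR=\E[\FDP].
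\]

\subsection{The conditional randomization test}

The conditional randomization test (CRT) of Cand\`es, Fan, Janson and Lv \cite{cfjl} draws $B$ fresh copies $\bX_j^{(b)}$ of the $j$th column from its law given $\bX_{-j}$. For a statistic $T$, it reports
\[
p_j=\frac{1}{B+1}\Big(1+\sum_{b=1}^B\one\big\{T(\bX_j,\bX_{-j},\bY)\le T(\bX_j^{(b)},\bX_{-j},\bY)\big\}\Big).
\]
The null $p$-values are \emph{valid}, meaning that $\PP(p_j\le t)\le t$ for all $t\in[0,1]$. The sequential CRT orders these $p$-values, using either a second fold of the data or scores that are symmetric in $\bX_j$ and its copies. It then applies the following filter.

\subsection{Selective SeqStep+}

Fix a threshold $c\in(0,1)$ and a nominal level $q\in(0,1)$. Throughout,
\[
r=\frac{(1-c)q}{c},\qquad \alpha=\frac1{1+r},\qquad \psi(t)=1\wedge\frac{rt}{1-t},\qquad \psi(1)=1.
\]
Thus $c<\alpha$, $\psi(c)=q$ and $\psi(\alpha)=1$. Call $p_j$ \emph{small} if $p_j\le c$, and put $I_j=\one\{p_j\le c\}$ and $S_k=I_1+\dots+I_k$. A position $k$ is \emph{admissible} if
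\begin{equation}\label{eq:adm}
1+k-S_k\le rS_k,\qquad\text{or equivalently}\qquad S_k\ge\alpha(k+1).
\end{equation}
Selective SeqStep+ \cite{bc} finds the last admissible position $\hat k$, with $\hat k=0$ if there is none, and selects $\{j\le\hat k:I_j=1\}$. The usual definition has $r(S_k\vee1)$ in place of $rS_k$. The extra positions it admits have $S_k=0$, so the selected set is the same. Barber and Cand\`es \cite{bc} proved that $\FDR\le q$ when the ordering is fixed and the null $p$-values are valid, i.i.d., and independent of the nonnulls.

Let $\xi_1,\dots,\xi_m$ be the null indicators $I_j$ in their order of appearance, and let $V_n=\xi_1+\dots+\xi_n$. If the first $\hat k$ positions contain $n$ nulls, then \eqref{eq:adm} gives
\begin{equation}\label{eq:path}
\FDP\le1\wedge\frac{rV_n}{1+n-V_n}=\psi\Big(\frac{V_n}{n+1}\Big).
\end{equation}
We write $\bar I=V_m/m$ for the fraction of null $p$-values that are small.

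\subsection{Earlier bounds and our contribution}

Li and Cand\`es \cite[Section 2]{lc} prove three results for a fixed ordering. Put $a_j=\PP(I_j=1\mid I_{-j})$. If $\max_{j\in\Ho}a_j\le c+\delta$ with probability at least $1-\epsilon$, then
\begin{equation}\label{eq:lc1}
\FDR\le q\,\frac{c+\delta}{c}\,\frac{1-c}{1-c-\delta}+\epsilon .
\end{equation}
If the null $p$-values are valid and exchangeable given the nonnulls, then
\begin{equation}\label{eq:lc2}
\FDR\le c+(1-c)q,
\end{equation}
with a refinement for weakly correlated nulls. If they are merely valid and $r<1$, then
\begin{equation}\label{eq:lc3}
\FDR\le c(1+r)\sum_{j\in\Ho}\frac1{j+1}\le c(1+r)\log p .
\end{equation}
These results raise three questions.

The first is whether \eqref{eq:lc1} and \eqref{eq:lc2}, neither of which implies the other, are parts of one stronger statement. Our main result, Theorem~\ref{theo:main}, is such a statement. We measure the departure from exchangeability by an odds ratio $\Gamma\in[1,\infty]$ and prove
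\[
\FDR\le cQ+(1-c)(Q\wedge\Gamma q)+\epsilon,\qquad Q=\psi(c+\delta),
\]
together with a refinement for weak correlation. Here $Q$ is the main term of \eqref{eq:lc1}, capped at one. For $\epsilon=0$, both bounds are sharp at all values of the other parameters. When $\Gamma=1$, the factor $(c+\delta)/c$ disappears from \eqref{eq:lc1}.

The second question is whether a dimension-free bound for strongly dependent nulls needs permutation symmetry, even approximately. Theorem~\ref{theo:stat} shows that invariance under shifts is enough, with no condition on the nonnulls. The worst case is then $c+(1-c)q\{1+\log(1/q)\}$.

The third question, stated as open in \cite{lc}, is whether \eqref{eq:lc3} is sharp. Theorem~\ref{theo:arb} replaces $c(1+r)\log p$ by $c\log(m+1)/\log(1+1/r)$ and gives a matching lower bound. Section~\ref{sec:order} draws consequences for the sequential CRT.

The closest work besides \cite{lc} concerns the knockoff+ threshold, which is the case $c=1/2$. The leave-one-out argument behind \eqref{eq:lc1} is due to Barber, Cand\`es and Samworth \cite{bcs}, and our proof of Theorem~\ref{theo:main} starts from it. Zhang \cite{zhang} gives sharp bounds in which the conditional odds of single signs are averaged over the negative controls. He also proves the bound $(1+q)/2$ for one-factor Gaussian models with loadings of one sign, and exhibits dependent scores, ordered by magnitude, whose FDR is close to one. What we add to the leave-one-out argument is a second comparison, in which a small $p$-value is moved instead of removed. Combining the two comparisons lets us use marginal validity, which \eqref{eq:lc1} ignores.

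\section{Sharp bounds under dependence}\label{sec:theory}

The ordering is fixed throughout this section. We call a bound \emph{asymptotically sharp} if it equals the supremum of the FDR over all $p$, all sets $\Ho$, and all joint laws that have valid null $p$-values and satisfy its hypotheses.

\subsection{Almost independent or almost exchangeable $p$-values}

For two nulls $i<j$, define
\[
b_{ij}=\PP\big(I_i=1\mid I_i+I_j=1,\ I_{-\{i,j\}}\big).
\]
This is a function of $I_{-\{i,j\}}$, which we set to $1/2$ where the conditioning event has probability zero. It is the chance that the earlier $p$-value is the small one, given that exactly one of the two is small. Exchangeability given the nonnulls makes every $b_{ij}$ equal to $1/2$, however strong the dependence.

\begin{assu}\label{assu:main}
For some $\delta\in[0,1-c]$ and $\Gamma\in[1,\infty]$, with probability at least $1-\epsilon$,
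\[
\max_{j\in\Ho}a_j\le c+\delta\qquad\text{and}\qquad \max_{i,j\in\Ho,\ i<j}\ \frac{b_{ij}}{1-b_{ij}}\le\Gamma .
\]
\end{assu}

Either half can be switched off, the first by taking $\delta=1-c$ and the second by taking $\Gamma=\infty$. Set
\[
Q=\psi(c+\delta),\qquad G=Q\wedge\Gamma q,\qquad \Lambda=cQ+(1-c)G .
\]

\begin{theo}[Almost independent or almost exchangeable $p$-values]\label{theo:main}
Suppose that Assumption~\ref{assu:main} holds and that $\E\bar I\le c$, as is the case for valid null $p$-values. Then
\begin{equation}\label{eq:main1}
\FDR\le cQ+(1-c)G+\epsilon .
\end{equation}
If also $\Var\bar I\le\rho\,\E\bar I\,(1-\E\bar I)$ for some $\rho\in(0,1]$, then
\begin{equation}\label{eq:main2}
\FDR\le G+(Q-G)\,\frac{y}{1-c+y}+\epsilon,\qquad y=c\wedge\frac{\rho\Lambda}{Q-G}.
\end{equation}
When $G=Q$, we take $y=c$, and no condition on $\bar I$ is needed. For $\epsilon=0$ and all $c,q,\delta,\Gamma,\rho$, both bounds are asymptotically sharp, even if every nonnull $p$-value equals zero.
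\end{theo}

The proof is in Appendices~\ref{app:upper} and \ref{app:sharp}. Taking $\Gamma=\infty$ gives \eqref{eq:lc1} under its original hypothesis. Taking $\delta=1-c$, $\Gamma=1$ and $\epsilon=0$ gives \eqref{eq:lc2}, and \eqref{eq:main2} then becomes a simplified form of the correlation bound in \cite[Section 2.2]{lc}.\footnote{For exchangeable null indicators with pairwise correlation at most $\rho_0$, one can take $\rho=\rho_0+(1-\rho_0)/m$. This is the quantity $\tilde\rho$ for which the argument of \cite{lc} obtains its bound. The final step there replaces $\tilde\rho$ by $\rho_0$, although $\tilde\rho\ge\rho_0$. We do not claim the bound with $\rho_0$ for finite $m$.}

Between these extremes the theorem is stronger than both. Whenever $\Gamma q<Q$, it lowers the bound $Q+\epsilon$ by $(1-c)(Q-\Gamma q)$. For $\Gamma=1$ and $c+\delta<1$ it yields
\[
\FDR\le q\,\frac{1-c}{1-c-\delta}+\epsilon .
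\]
So the two factors in \eqref{eq:lc1} have different sources. The factor $(1-c)/(1-c-\delta)$ is the cost of dependence. The factor $(c+\delta)/c$, which dominates when $c$ is small, is paid only if the dependence treats positions in the list unequally. Sharpness at $\Gamma=\infty$ shows that validity alone cannot remove it.

As an illustration, take the values $c=q=0.1$ recommended in \cite{lc}, with $\delta=0.1$ and $\epsilon=0$. Then \eqref{eq:lc1} gives $0.225$. Bound \eqref{eq:main1} gives $0.1125$ for $\Gamma=1$, and $0.1305$ for $\Gamma=1.2$, where \eqref{eq:lc2} does not apply.

The condition on $b_{ij}$ tolerates a common factor of any strength. Suppose there is a latent variable $\Xi\ge0$ such that, given $\Xi$ and $I_{-j}$, the odds of $I_j=1$ lie in $[\Xi,\Gamma\Xi]$ for every null $j$. Given $\Xi$, moving a small $p$-value from one null to another changes the probability of the vector $I$ by a factor of at most $\Gamma$. This remains true after averaging over $\Xi$. For valid null $p$-values we obtain $\FDR\le c+(1-c)\Gamma q$, for every $p$ and every law of $\Xi$.

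\subsection{Under stationarity}

Serially dependent $p$-values can be far from exchangeable. If small $p$-values arrive in long runs, both halves of Assumption~\ref{assu:main} may be uninformative. We therefore consider another relaxation of exchangeability.

\begin{assu}\label{assu:stat}
The null indicators $(\xi_1,\dots,\xi_m)$ have the law of the first $m$ terms of a stationary sequence.
\end{assu}

Every exchangeable vector qualifies, because its periodic extension is stationary. The assumption does not involve the nonnulls, which may depend on the nulls in any way.

\begin{theo}[Under stationarity]\label{theo:stat}
If the null $p$-values are valid and Assumption~\ref{assu:stat} holds, then
\begin{equation}\label{eq:stat}
\FDR\le c+(1-c)\,q\,\Big(1+\log\frac1q\Big).
\end{equation}
This bound is asymptotically sharp, even if every nonnull $p$-value equals zero. If all hypotheses are null, then $\FDR\le c+(1-c)q$.
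\end{theo}

The proof is in Appendix~\ref{app:stat}. For $c=q=0.1$, the right-hand side of \eqref{eq:stat} is below $0.4$ in every dimension. The upper bound maximizes \eqref{eq:path} over $n$, a device used for independent signs by Katsevich and Sabatti \cite{ks}. The factor $1+\log(1/q)$ comes from integrating a tail of order $1/t$, as it does in Su's bound for the Benjamini--Hochberg procedure \cite{su}. Su's extremal nonnulls are chosen after seeing the nulls. Ours are constants, so requiring stationarity conditionally on the nonnulls would not improve \eqref{eq:stat}.

\subsection{Under arbitrary dependence}

Define integers $u_0=1$ and $u_l=\lceil(1+1/r)u_{l-1}\rceil$, and let $D_p=\max\{l:u_l\le p+1\}$.

\begin{theo}[Arbitrary dependence]\label{theo:arb}
If the null $p$-values are valid, then
\begin{equation}\label{eq:arb}
\FDR\le1\wedge\frac{c\,\log(m+1)}{\log(1+1/r)} .
\end{equation}
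For every $p$, there are exactly uniform $p$-values, all null, with $\FDR\ge1\wedge cD_p$. If $r\le1$, this is within $2c$ of the bound \eqref{eq:arb}. If $1/r$ is an integer and $p+1$ is a power of $1+1/r$, it equals that bound.
\end{theo}

\begin{proof}
Let $n$ be as in \eqref{eq:path}, and put $x=V_n/(1+n-V_n)$. The weights $\log(1+1/i)$ decrease in $i$, so
\[
\sum_{i=1}^m\xi_i\log\Big(1+\frac1i\Big)\ge\sum_{i=n-V_n+1}^{n}\log\frac{i+1}{i}=\log(1+x).
\]
Since $\log(1+x)$ is concave and increasing, it is at least $(1\wedge rx)\log(1+1/r)$. By \eqref{eq:path}, this is at least $\FDP\cdot\log(1+1/r)$. Taking expectations proves \eqref{eq:arb}.

For the lower bound, let $U$ be uniform on $[0,1)$. For $1\le l\le D_p$ and $u_{l-1}\le j<u_l$, set $p_j=(U-(l-1)c)\bmod1$. Set any remaining $p$-values equal to $U$. When the $p$-values of block $l$ are small, position $k=u_l-1$ is admissible, because
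\[
1+k-S_k\le u_{l-1}\le r(u_l-u_{l-1})\le rS_k.
\]
These events are consecutive arcs of length $c$ on a circle of length one. Their union has probability $1\wedge cD_p$, and on it $\FDP=1$.

From $u_l+r\le(1+1/r)(u_{l-1}+r)$ we get $u_l\le(1+r)(1+1/r)^l$. For $r\le1$ it follows that $p+1<u_{D_p+1}\le(1+1/r)^{D_p+2}$, which bounds the gap by $2c$. If $1/r$ is an integer, then $u_l=(1+1/r)^l$, which gives the equality.
\end{proof}

The logarithm in \eqref{eq:lc3} is therefore necessary, but its constant is too large by the factor $(1+r)\log(1+1/r)$. This factor is $1.42$ for $c=q=0.1$, and it is unbounded as $q\to0$. For $c=q=0.1$ and $p=303$, the worst-case FDR lies between $0.70$ and $0.77$, whereas $c(1+r)\log p$ exceeds one. At $p=2862$ the worst case equals one. The position-dependent sum in \eqref{eq:lc3} can still be the better bound when the nulls are known to come late.

Guo and Rao \cite{gr} proved the corresponding sharpness result for the harmonic factor of Benjamini and Yekutieli \cite{by}. The fact that one large block of small $p$-values forces a rejection is used in both \cite{lc} and \cite{zhang}. Our example places such a block at every scale, on events that overlap as little as possible.

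\section{Consequences for ordering the hypotheses}\label{sec:order}

The ordering in the sequential CRT is random. Almost exchangeability can then come from the ordering alone, with no condition on the dependence among the $p$-values.

\begin{coro}\label{coro:order}
Let the null $p$-values be valid, and let $1\le\Gamma<1/q$. Suppose that, given the $p$-values, the probabilities of any two orderings that differ by exchanging two nulls are within a factor $\Gamma$ of each other. Then \eqref{eq:main1} holds with $Q=1$ and $\epsilon=0$, and so does \eqref{eq:main2} under its variance condition. In particular, under that condition,
\[
\FDR\le\Gamma q+\rho\Big(\Gamma q+\frac{c}{1-c}\Big).
\]
\end{coro}

\begin{proof}
Let $H$ be the set of positions that the nulls occupy after reordering. Fix the $p$-values and two positions $i,j\in H$. Exchanging the entries in these positions is a bijection from the orderings that produce $H$ and an indicator vector $x$ to those that produce $H$ and $x$ with $x_i,x_j$ exchanged. Hence, given $H$, the reordered sequence satisfies Assumption~\ref{assu:main} with $\delta=1-c$ and $\epsilon=0$. Apply \eqref{eq:key} below given $H$, and average over $H$. The rest of the proof of the upper bounds uses only the law of $\bar I$, which reordering does not change. The last claim follows from $(Q-G)y\le\rho\Lambda$.
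\end{proof}

Some condition is needed, because the mechanism behind Theorem~\ref{theo:arb} can occur with actual CRT $p$-values.

\begin{prop}\label{prop:crt}
Fix $B\ge1$, $c\in[1/(B+1),1)$ and $q\in(0,1)$. There are models with independent covariates, and choices of statistics and scores, for which both the split and the symmetric statistic versions of the sequential CRT have $\FDR\to1$ as $p\to\infty$.
\end{prop}

\begin{proof}
Let $Y,X_1,\dots,X_p$ be independent, with $X_j$ uniform on $[j,j+1)$. All variables are null, and $j$ can be read from any entry of $\bX_j$ or of its copies. Use the score $-j$. It is allowed in both versions and gives the natural ordering.

Choose integers $D$ and $A$ so large that $t=(1-1/D)^B$ satisfies $t(1-1/A)>\alpha$. Put $n_l=\lfloor pA^{l-D}\rfloor$ for $0\le l\le D$. Let $U$ be the fractional part of the sum of the first row of the covariate matrix supplied to $T$. For $n_{l-1}<j\le n_l$, let $T=\one\{(l-1)/D\le U<l/D\}$, and for $j\le n_0$ let $T=0$.

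Condition on the data, and let $l$ index the interval that contains $U$. Resampling one column makes $U$ uniform. So, independently over $j\in(n_{l-1},n_l]$, all $B$ resampled statistics vanish with probability $t$, and then $p_j=1/(B+1)\le c$. By the law of large numbers, position $n_l$ is admissible with probability tending to one.
\end{proof}

\section{Discussion}

\paragraph{The number of randomizations.}
Take $c=1/(B+1)$ and treat $r<1$ as the tuning parameter. By Theorem~\ref{theo:arb}, the split version has FDR at most $q_0$, for every model and statistic, once $B+1\ge\log(p+1)/\{q_0\log(1+1/r)\}$. For fixed $r$ and $q_0<1$, no argument that uses only validity can lower this requirement to leading order in $p$.

\paragraph{What remains open.}
We do not claim that the term $\epsilon$ in Theorem~\ref{theo:main} is optimal. The statistics in Proposition~\ref{prop:crt} are artificial, so the result is consistent with the good empirical behavior reported in \cite{lc}. It would be useful to know which common statistics lead to a value of $\Gamma$ near one.

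\appendix
\section{Proofs}

\subsection{Proof of the upper bounds in Theorem~\ref{theo:main}}\label{app:upper}

Let $f$ be the probability mass function of $I$ on $\{0,1\}^p$, and let $e_i$ be the $i$th unit vector. Let $\mathcal G$ be the set of points in the support of $f$ at which both inequalities of Assumption~\ref{assu:main} hold. Put $\theta=(c+\delta)/(1-c-\delta)$. For $x\in\mathcal G$ and a null $i$ with $x_i=1$, the assumption gives
\begin{align}
f(x)&\le\theta f(x-e_i),\label{eq:flip}\\
f(x)&\le\Gamma f(x-e_i+e_j)\qquad\text{for every null $j>i$ with $x_j=0$}.\label{eq:swap}
\end{align}
Here and in the next lemma, an inequality with an infinite constant is regarded as void. Define
\[
\pi_n=\PP(V_m=n),\qquad w_n=\E\big[\FDP\cdot\one\{I\in\mathcal G,\ V_m=n\}\big].
\]
Then $w_0=0$, $w_n\le\pi_n$, and $\FDR\le\epsilon+\sum_{n=1}^mw_n$.

\begin{lemm}\label{lemm:level}
For $1\le n\le m$,
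\[
w_n\le r\theta\,\pi_{n-1}\qquad\text{and}\qquad(m-n+1)\,w_n\le r\Gamma\,n\,\pi_n .
\]
\end{lemm}

\begin{proof}
Let $\mathcal Z$ be the set of $z\in\{0,1\}^p$ with exactly $n-1$ ones among the nulls. For $z\in\mathcal Z$, put
\[
k^*(z)=\max\big\{0\le k\le p:\ k-S_k(z)\le r(S_k(z)+1)\big\},
\]
and let $C(z)=\{i\in\Ho:z_i=0\}$ and $A(z)=\{i\in C(z):i\le k^*(z)\}$.

Take $i\in C(z)$. A position $k\ge i$ is admissible for $z+e_i$ exactly when it satisfies the inequality defining $k^*(z)$. So $i$ is selected at $z+e_i$ if and only if $i\in A(z)$, and in that case $\hat k(z+e_i)=k^*(z)$. The first $k^*(z)$ coordinates of $z+e_i$ then contain at least $|A(z)|-1$ zeros. By \eqref{eq:adm}, the number of discoveries at $z+e_i$ is at least $|A(z)|/r$. Writing the FDP as a sum over selected nulls, we find
\[
w_n\le r\sum_{z\in\mathcal Z}\mu(z),\qquad
\mu(z)=\frac1{|A(z)|}\sum_{i\in A(z)}f(z+e_i)\,\one\{z+e_i\in\mathcal G\},
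\]
where $\mu(z)=0$ if $A(z)$ is empty. By \eqref{eq:flip}, $\mu(z)\le\theta f(z)$. This proves the first inequality.

Each $j\in C(z)\setminus A(z)$ lies after every element of $A(z)$, so \eqref{eq:swap} gives $\mu(z)\le\Gamma f(z+e_j)$. Also $|A(z)|\mu(z)\le\sum_{i\in A(z)}f(z+e_i)$. Since $|C(z)|=m-n+1$ and $\Gamma\ge1$, adding these inequalities yields
\[
(m-n+1)\,\mu(z)\le\Gamma\sum_{j\in C(z)}f(z+e_j).
\]
Sum over $z\in\mathcal Z$. Each vector with $n$ ones among the nulls appears $n$ times on the right, which proves the second inequality.
\end{proof}

For every nondecreasing $g:[0,1]\to[0,1]$,
\begin{equation}\label{eq:g}
\sum_{n=1}^m g\Big(\frac{n-1}{m}\Big)w_n\le Q\,\E g(\bar I).
\end{equation}
Indeed, $Q=1\wedge r\theta$. If $Q=r\theta$, use the first inequality of the lemma. If $Q=1$, use $w_n\le\pi_n$ and the monotonicity of $g$. Taking $g=1$ gives $\FDR\le Q+\epsilon$, which settles the case $G=Q$.

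Assume from now on that $G=\Gamma q<Q$, and note that $r\Gamma c=(1-c)G$. Suppose that $\kappa\ge0$ is nondecreasing and that $g(u)+(1-u)\kappa(u)=1$ on $[0,1]$. With $u=(n-1)/m$, the second inequality of the lemma gives
\[
w_n=g(u)w_n+\kappa(u)(1-u)w_n\le g(u)w_n+r\Gamma\,\frac nm\,\kappa\Big(\frac nm\Big)\pi_n .
\]
Summing over $n$ and using \eqref{eq:g},
\begin{equation}\label{eq:key}
\FDR\le\epsilon+\E\varphi(\bar I),\qquad\varphi(x)=Qg(x)+r\Gamma x\kappa(x).
\end{equation}

\paragraph{Proof of \eqref{eq:main1}.}
Take $g(u)=u$ and $\kappa=1$. Then $\E\varphi(\bar I)\le c(Q+r\Gamma)=\Lambda$.

\paragraph{Proof of \eqref{eq:main2}.}
If $y=c$, the claim is \eqref{eq:main1}. Otherwise put $s=c-y$ and take
\[
g(u)=\frac{(u-s)_+^2}{(1-s)^2},\qquad
\kappa(u)=\begin{cases}1/(1-u),&u\le s,\\ (1+u-2s)/(1-s)^2,&u\ge s.\end{cases}
\]
These functions meet the requirements above, and $\varphi$ is nondecreasing. Define
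\[
\omega(x)=\frac{r\Gamma x}{1-x},\qquad h(x)=\frac{Q(x-s)^2+r\Gamma x(1+x-2s)}{(1-s)^2}.
\]
For $x<1$ we have the identity
\begin{equation}\label{eq:h}
h(x)=\omega(x)+\big(Q-\omega(x)\big)\frac{(x-s)^2}{(1-s)^2}.
\end{equation}
On $[s,1]$ we have $\varphi=h$. On $[0,s]$ we have $\varphi=\omega\le h$, because $\omega\le\omega(c)=G<Q$ there. The quadratic $h$ has leading coefficient $\Lambda/\{c(1-s)^2\}$. Hence any variable $W$ with mean $c$ satisfies
\begin{equation}\label{eq:Eh}
\E h(W)=G+\frac{(Q-G)y^2+(\Lambda/c)\Var W}{(1-c+y)^2}.
\end{equation}

Let $c_0=\E\bar I\le c$, $\lambda=(1-c)/(1-c_0)\le1$ and $W=1-\lambda(1-\bar I)$. Then $\bar I\le W\le1$ and $\E W=c$. Moreover,
\[
\Var W\le\lambda^2\rho\,c_0(1-c_0)\le\rho\,c(1-c).
\]
Since $\rho\Lambda=(Q-G)y$, we conclude that
\[
\E\varphi(\bar I)\le\E\varphi(W)\le\E h(W)\le G+(Q-G)\frac{y}{1-c+y}.
\]
Together with \eqref{eq:key}, this proves \eqref{eq:main2}. \qed

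\subsection{Asymptotic sharpness in Theorem~\ref{theo:main}}\label{app:sharp}

Our examples specify only the null indicators. Given these, the null $p$-values are drawn independently, uniformly on $[0,c]$ or on $(c,1]$ as appropriate. They are valid whenever $\PP(\xi_i=1)\le c$ for all $i$.

\paragraph{Placing the nonnulls.}
For $0\le t<\alpha$, put $\beta(t)=(\alpha-t)/(1-\alpha)$, so that $t/(t+\beta(t))=\psi(t)$. Take increasing integers $n_l\le m$ and levels $s_l\in[0,\alpha)$ such that $F_l=\lfloor\beta(s_l)n_l\rfloor$ is nondecreasing in $l$. Directly after the $n_l$th null, insert enough nonnulls to bring their total number to $F_l$, and give them the $p$-value zero. Call position $n_l+F_l$ \emph{checkpoint $l$}. By \eqref{eq:adm}, a prefix with $n$ nulls and $F$ nonnulls ends at an admissible position if and only if
\begin{equation}\label{eq:prefix}
V_n\ge\alpha(n+1)-(1-\alpha)F .
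\end{equation}

\begin{lemm}\label{lemm:check}
If $V_{n_l}\ge s_ln_l+1$, then checkpoint $l$ is admissible. If in addition the sequence of levels is nondecreasing, then $\FDP\ge\psi(s_l)$.
\end{lemm}

\begin{proof}
The first claim follows from \eqref{eq:prefix} and $F_l\ge\beta(s_l)n_l-1$. For the second, let the first $\hat k$ positions contain $n$ nulls and $F$ nonnulls. Since $\hat k$ is at or after checkpoint $l$, there is $l'\ge l$ with $n\ge n_{l'}$ and $F\le F_{l'}$. As $\beta$ is decreasing, $F\le\beta(s_l)n$. Now \eqref{eq:prefix} gives $V_n\ge s_ln$, and so $\FDP=V_n/(V_n+F)\ge\psi(s_l)$.
\end{proof}

\paragraph{A two-point law.}
It suffices to treat \eqref{eq:main2}, which reduces to \eqref{eq:main1} at $\rho=1$. If $\Gamma q>Q$, lower $\Gamma$ to $Q/q$. This shrinks the class of laws and leaves the bound unchanged. So we may assume $G=\Gamma q$.

Put $s=c-y$ and $b=cQ/\Lambda$, and define $\omega$ and $h$ as above. Then $0\le s<c\le b<1$ and $\omega(b)=Q$. Let $\Theta$ take values in $\{s,b\}$ and have mean $c$. Its variance is
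\[
\Var\Theta=(b-c)y=c(1-c)\frac{(Q-G)y}{\Lambda}\le\rho\,c(1-c).
\]
The identities \eqref{eq:h} and \eqref{eq:Eh} hold for every $y\in(0,c]$. The first shows that $h(\Theta)=\omega(\Theta)$, and the second then gives
\begin{equation}\label{eq:target}
\E\omega(\Theta)=G+(Q-G)\frac{y}{1-c+y}.
\end{equation}

\paragraph{The null indicators.}
Fix $\eta\in(0,1)$ and an integer $D\ge1/(\eta c)$. For $x\in\{s,b\}$, let $t(x)$ be the probability whose odds are $\Gamma$ times those of $(1-\eta)x$. Then $\psi(t(x))=\omega((1-\eta)x)<Q$, so $t(x)<\alpha\wedge(c+\delta)$.

For a large integer $M$, set $n_l=M^l$ and $m=M^{2D+1}$. Draw $\Theta$. Then draw $L$ uniformly from $\{1,\dots,D\}$ if $\Theta=s$, and from $\{D+1,\dots,2D\}$ if $\Theta=b$. Given $(\Theta,L)$, let the $\xi_i$ be independent with
\[
\PP(\xi_i=1\mid\Theta,L)=\begin{cases}t(\Theta),&n_{L-1}<i\le n_L,\\(1-\eta)\Theta,&\text{otherwise}.\end{cases}
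\]
Place the nonnulls with $s_l=(1-\eta)t(s)$ for $1\le l\le D$ and $s_l=(1-\eta)t(b)$ for $D<l\le2D$. These levels are nondecreasing, and so are the $F_l$ when $M$ is large.

We check the hypotheses. First, $\PP(\xi_i=1)\le(1-\eta)c+1/D\le c$. Second, the conditional law given $(\Theta,L)$ satisfies \eqref{eq:flip} and \eqref{eq:swap} at every $x$. These inequalities are linear in $f$, so the mixture satisfies them too, and Assumption~\ref{assu:main} holds with $\epsilon=0$. Third, $\bar I\to(1-\eta)\Theta$ in $L^2$ as $M\to\infty$. The ratio $\Var\bar I/\{\E\bar I(1-\E\bar I)\}$ therefore has a limit of at most $(1-\eta)\rho$, and the variance condition holds for large $M$.

Finally, $V_{n_L}/n_L\to t(\Theta)$ in probability. Lemma~\ref{lemm:check}, applied on the event $\Theta>0$, gives
\[
\liminf_{M\to\infty}\FDR\ge\E\,\psi\big((1-\eta)t(\Theta)\big).
\]
As $\eta\to0$, the right-hand side tends to \eqref{eq:target}. \qed

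\subsection{Proof of Theorem~\ref{theo:stat}}\label{app:stat}

\subsubsection{The upper bounds}

The maximal ergodic inequality \cite{yk} states that a nonnegative stationary sequence satisfies
\[
\PP\Big(\sup_{n\ge1}\frac{\xi_1+\dots+\xi_n}{n}>t\Big)\le\frac{\E\xi_1}{t},\qquad t>0 .
\]
Thus $V^*=\max_{1\le n\le m}V_n/n$ is stochastically dominated by a variable with density $c/t^2$ on $(c,\infty)$. By \eqref{eq:path}, $\FDP\le\psi(V^*)$. Since $\psi$ is nondecreasing and at most one,
\begin{equation}\label{eq:int}
\FDR\le\frac c\alpha+\int_c^\alpha\psi(t)\frac{c}{t^2}\,dt
=c(1+r)+rc\int_c^\alpha\frac{dt}{t(1-t)}=c+rc\Big(1+\log\frac1q\Big).
\end{equation}
This is \eqref{eq:stat}, because $rc=(1-c)q$. If all hypotheses are null, a rejection requires $V^*>\alpha$, which has probability at most $c/\alpha=c+(1-c)q$.

\subsubsection{Asymptotic sharpness}

\paragraph{The construction.}
Fix $1=t_0>t_1=\alpha>t_2>\dots>t_D=c$, and put $\lambda_l=t_l/t_{l-1}$. Let $U_1,\dots,U_D$ be independent and uniform on $[0,1)$. For a large integer $M$, define
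\[
\xi_i=\prod_{l=1}^D\one\Big\{\big(i+\lfloor U_lM^l\rfloor\big)\bmod M^l<\lfloor\lambda_lM^l\rfloor\Big\}.
\]
The factors are periodic sequences with independent uniform shifts. So $(\xi_i)$ is stationary, and its mean is at most $\prod_l\lambda_l=c$.

For $2\le l\le D$, place the nonnulls as in Appendix~\ref{app:sharp}, with
\[
n_l=\lfloor(1-\eta)M^l\rfloor,\qquad s_l=\frac{t_{l-1}(\lambda_l-\eta/2)}{1-\eta},\qquad m=n_D .
\]
Here $\eta>0$ is smaller than every $\lambda_l$ and $1-\lambda_l$, and small enough that every $s_l<\alpha$. The $F_l$ are nondecreasing for large $M$.

Let $L$ be the largest $l$ with $U_l>\lambda_l$, and let $L=0$ if there is none. Then
\[
\PP(L\le1)=\frac c\alpha,\qquad \PP(L=l)=c\Big(\frac1{t_l}-\frac1{t_{l-1}}\Big)\quad(2\le l\le D).
\]
Outside an event of probability at most $2D\eta$, every $U_l$ lies in $(\eta,\lambda_l)\cup(\lambda_l+\eta,1)$. Fix such an outcome and let $M\to\infty$.

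\paragraph{The averages at the checkpoints.}
The product of the first $l-1$ factors has period $M^{l-1}$. Factor $l$ is constant on all but at most two of the $M$ stretches of this length that make up one of its periods. By induction on $l$, the average of that product over a period tends to $t_{l-1}$.

Take $l\ge L\vee2$. For large $M$, the factors with index above $l$ equal one throughout $1\le i\le M^l$. As $i$ runs from $1$ to $n_l$, the phase of factor $l$ covers, in the limit, the whole circle except the arc $(U_l-\eta,U_l)$. This arc lies outside $[0,\lambda_l)$ if $l=L$, and inside it if $l>L$. Therefore
\begin{equation}\label{eq:limits}
\frac{V_{n_l}}{n_l}\longrightarrow
\begin{cases}
t_{l-1}\lambda_l/(1-\eta)>s_l,&l=L,\\
t_{l-1}(\lambda_l-\eta)/(1-\eta)<s_l,&l>L.
\end{cases}
\end{equation}

\paragraph{Locating the cutoff.}
Because of the first factor, any $M$ consecutive null indicators contain at most $\alpha M$ ones. Hence $V_n-\alpha n\le V_{n_l}-\alpha n_l+M$ for $n\ge n_l$. If a prefix with $n\ge n_l$ nulls and $F\le F_l$ nonnulls ends at an admissible position, then \eqref{eq:prefix} forces $V_{n_l}+M\ge s_ln_l$. By \eqref{eq:limits}, this is impossible for large $M$ when $l>L\vee1$. Applying this to each such $l$ shows that no nonnull inserted at a stage $l>L\vee1$ is selected.

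Suppose $L\ge2$. Checkpoint $L$ is admissible for large $M$, by \eqref{eq:limits} and the first part of Lemma~\ref{lemm:check}. So exactly $F_L$ nonnulls and at least $s_Ln_L$ nulls are selected, and $\FDP\ge\psi(s_L)$.

Suppose $L\le1$. No nonnull is selected, so $\FDP=1$ provided some position is admissible. If $L=0$, the sequence begins with a run of $(\alpha-U_1)M+O(1)$ ones, whose end is admissible for large $M$. If $L=1$, the first run of $\lfloor\alpha M\rfloor$ ones ends at position $(1-U_1+\alpha)M+O(1)$. This position is admissible for large $M$, because $U_1>\alpha$.

\paragraph{Conclusion.}
By Fatou's lemma,
\[
\liminf_{M\to\infty}\FDR\ge\frac c\alpha+\sum_{l=2}^Dc\Big(\frac1{t_l}-\frac1{t_{l-1}}\Big)\psi(s_l)-2D\eta .
\]
Let $\eta\to0$, so that $s_l\to t_l$, and then refine the partition of $[c,\alpha]$. The right-hand side tends to the bound in \eqref{eq:int}. \qed

\end{document}
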